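\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newtheorem{definition}{\textsc{Definition}}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\nabla^2}
\newcommand{\tlO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}

\title{Escaping from Strict Saddle Points Using a Bounded Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent is routinely applied to non-convex objectives, where saddle points may stall it. The main theorem of Huang's thesis, joint work with Ge, Jin and Yuan, says that on a \emph{strict saddle} function a noisy version of the method ends close to a local minimum after polynomially many steps, wherever it starts.

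This paper gives a short, self-contained proof of that theorem, for the same algorithm and with the same hypotheses and rates. The analysis of saddle points reduces to one scalar recursion, obtained by correlating the iterate with a bounded complex martingale. It needs no coupled sequence, concentration inequality or stopping time.
\end{abstract}

\section{Introduction}

Many learning problems, tensor decomposition among them, ask for the minimum of a non-convex function $f$ that is accessible only through noisy gradients. A standard two-line computation shows that stochastic gradient descent (SGD) with learning rate $\eta$ keeps the long-run average of $\|\nabla f\|^2$ at order $\eta$. This seems to say nothing about \emph{saddle points}, since the gradient vanishes there too.

Ge, Huang, Jin and Yuan~\cite{GHJY} proved that noisy SGD nevertheless reaches a local minimum, provided that every saddle point has a direction of significant negative curvature. Their result is the Main Theorem of Huang's thesis \cite[Theorem 2.3, restated as Theorem A.1]{Huang}. Its proof compares the algorithm with a second random process, and most of the effort goes into controlling the difference. Later analyses of constant step size SGD also rely on such comparisons.

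\medskip
\noindent\textbf{Question:} Can convergence to a local minimum be read off from the elementary bound on the average gradient, following only the trajectory of the algorithm?

\subsection{Summary of Contributions}

We show that it can. The new ingredient is that negative curvature at one iterate forces large gradients over the next $\tlO(1/\eta)$ iterates, in mean square (Lemma~\ref{lem:saddle}). The average gradient is small, so this cannot happen often. A typical iterate therefore has neither a large gradient nor significant negative curvature, and for a strict saddle function such a point is close to a local minimum.

This yields the full theorem: the guarantee is for the last iterate, holds with high probability, and is polynomial in every parameter. Beyond elementary inequalities, we use only Taylor's theorem and Hoeffding's lemma. We do not optimize the polynomials, and we do not treat the separate theorem of~\cite{Huang} on equality constraints.

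\subsection{Background and Related Works}

\paragraph{Comparison with a quadratic model}
The proof in \cite{GHJY,Huang} runs a second SGD sequence on the Taylor model at a saddle point. It computes the expected decrease of the model over all eigendirections, and shows by Azuma's inequality that the two sequences stay close. It then joins the cases along a sequence of random times. Vlaski and Sayed~\cite{VS} keep the model sequence but replace concentration by moment bounds of orders two to four, under a continuity assumption on the noise covariance. Our argument needs one eigenvector and the second moment of the displacement. A plain sum over time replaces the random epochs.

\paragraph{Comparison of two trajectories}
Jin et al.~\cite{Jin17,Jin19} couple two runs whose perturbations differ along the escape direction, and show that both cannot remain near the saddle point; see also Fang, Lin and Zhang~\cite{FLZ}. This gives a much better dependence on the dimension than ours. With stochastic gradients, it requires concentration bounds both for each run and for their difference. The first step in our proof of Lemma~\ref{lem:saddle} is a mean-square form of the ``improve or localize'' principle of~\cite{Jin19}.

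\paragraph{Noise along negative curvature}
That noise in an unstable direction prevents convergence goes back to the asymptotic results of Pemantle~\cite{Pem} and Brandi\`ere and Duflo~\cite{BD}; see~\cite{QMMZ} for recent asymptotic work. The closest quantitative argument to ours is that of Daneshmand et al.~\cite{DKLH}, who also set an upper bound on the expected displacement against a lower bound. They change the algorithm, periodically taking one enlarged step whose noise dominates the error terms. Our martingale instead collects the noise of all the ordinary steps.

\paragraph{Classical tools}
Lemma~\ref{lem:gradient} and the idea of averaging over iterates are standard, see Ghadimi and Lan~\cite{GL}. Lemma~\ref{lem:minimum} is an exponential drift argument in the style of Hajek~\cite{Hajek}. The plan of reaching a minimum, repeating to boost the probability, and then staying there is from~\cite{GHJY}. The product $\prod_t(1+iu_t)$ is the complex Riesz product used by Salem and Zygmund~\cite{SZ} and, for martingales, by McLeish~\cite{McL}. It also gives a well-known proof of the $L^1$ Khintchine inequality. We are not aware of an earlier use of it for saddle points.

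\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sgd} states the theorem and the three lemmas behind it. Appendix~\ref{app} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_{\min}$ for the least eigenvalue, and $i=\sqrt{-1}$. The objective $f:\R^d\to\R$ is twice differentiable and is accessed as follows.

\begin{definition}
A stochastic gradient oracle of radius $Q$ answers a query $w$ with a fresh random vector $SG(w)$ that has mean $\nabla f(w)$ and lies within distance $Q$ of $\nabla f(w)$.
\end{definition}

\paragraph{Smoothness and strong convexity}
We call $f$ $\alpha$-strongly convex on a ball if $\Hess f\succeq\alpha I$ there. We call it $\beta$-smooth if $\|\Hess f\|\le\beta$ everywhere, in which case
\begin{equation}\label{eq:smooth}
f(w')\le f(w)+\ip{\nabla f(w)}{w'-w}+\tfrac{\beta}{2}\|w'-w\|^2 .
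\end{equation}
If $\Hess f$ is $\rho$-Lipschitz, Taylor's theorem also gives
\begin{equation}\label{eq:taylor}
\|\nabla f(w')-\nabla f(w)-\Hess f(w)(w'-w)\|\le\tfrac{\rho}{2}\|w'-w\|^2 .
\end{equation}

\paragraph{Hoeffding's lemma}
If $\E Y=0$ and $|Y|\le b$, then by convexity $\E e^{Y}\le\cosh b\le e^{b^2/2}$.

\section{Stochastic Gradient Descent under the Strict Saddle Property}\label{sec:sgd}

This section recalls the function class and the algorithm of~\cite{GHJY,Huang}, states the theorem, and explains the proof.

\subsection{Strict Saddle Property}

\begin{definition}\label{def:strict}
The function $f$ is $(\alpha,\gamma,\epsilon,\delta)$-strict saddle if each $w\in\R^d$ meets one or more of these conditions:
\begin{enumerate}
\item $\|\nabla f(w)\|\ge\epsilon$.
\item $\lambda_{\min}(\Hess f(w))\le-\gamma$.
\item $w$ is within distance $\delta$ of a local minimum $w^\star$, and $f$ is $\alpha$-strongly convex on the closed ball of radius $2\delta$ around $w^\star$.
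\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{Noisy Stochastic Gradient \cite{GHJY,Huang}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Oracle $SG$, starting point $w_0$, learning rate $\eta$, number of steps $M$.
\FOR{$t=0$ to $M-1$}
\STATE Draw an independent, uniformly random unit vector $n_t$.
\STATE $w_{t+1}\leftarrow w_t-\eta\,(SG(w_t)+n_t)$
\ENDFOR
\RETURN $w_M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem of \cite{GHJY,Huang}]\label{thm:main}
Let $f$ be $(\alpha,\gamma,\epsilon,\delta)$-strict saddle and $\beta$-smooth, with $\rho$-Lipschitz Hessian and $|f|\le B$, and let the oracle have radius $Q$. There is $\eta_{\max}=\tilde\Theta(1)$ with the following property. For every $w_0$, every $\zeta\in(0,1)$ and every $0<\eta\le\eta_{\max}/\max\{1,\log(1/\zeta)\}$, run Algorithm~\ref{alg} for
\[
M=\lceil\eta^{-2}\rceil\,\lceil\log_2(2/\zeta)\rceil
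\]
steps. Then, with probability at least $1-\zeta$, some local minimum $w^\star$ satisfies
\[
\|w_M-w^\star\|\le\tlO\big(\sqrt{\eta\log(1/\eta\zeta)}\,\big).
\]
\end{theorem}

As in~\cite{Huang}, the symbols $\tlO$ and $\tilde\Theta$ suppress polynomial dependence on $d$, $Q$, $B$, $\beta$, $\rho$, $1/\alpha$, $1/\gamma$, $1/\epsilon$, $1/\delta$, and no dependence on $\eta$ or $\zeta$. The threshold and the distance are given explicitly in \eqref{eq:etamax} and \eqref{eq:r}.\footnote{The number of steps is written $\tlO(\eta^{-2}\log(1/\zeta))$ in~\cite{Huang}, where the logarithm counts repetitions and so is understood to be at least $1$.}

Let $g_t=\nabla f(w_t)$ and $\xi_t=SG(w_t)-g_t+n_t$, and let $\E_t$ denote expectation given the history up to $w_t$. Since $\E n_tn_t^T=I/d$ and $n_t$ is independent of the oracle, with $q=Q+1$ and $\sigma^2=1/d$ we have
\begin{equation}\label{eq:noise}
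w_{t+1}=w_t-\eta(g_t+\xi_t),\qquad \E_t\xi_t=0,\qquad \|\xi_t\|\le q,\qquad \E_t\,\xi_t\xi_t^T\succeq\sigma^2I .
\end{equation}

\begin{remark}[No added noise]
The proof uses nothing about the algorithm except \eqref{eq:noise}. So it also covers plain SGD whose own noise has variance at least $\sigma^2$ in every direction, with bounds polynomial in $1/\sigma$. This includes \cite[Theorem A.1]{Huang}, where the covariance equals $\sigma^2 I$.
\end{remark}

\subsection{Proof Sketch}

Fix a gradient level $K$ and a window length $T$ by
\begin{equation}\label{eq:KT}
K=16B+8\beta q^2,\qquad \tau_0=\frac{256\,q^2K}{\gamma^2\sigma^4},\qquad T=\lceil\tau_0/\eta\rceil,
\end{equation}
and set
\begin{equation}\label{eq:etamax}
\eta_{\max}=\min\Big\{\frac12,\ \frac1\beta,\ \frac{\epsilon^2}{K},\ \frac1{\tau_0+1},\
\frac{\sigma^4}{64\rho^2q^2K^2(\tau_0+1)^5},\ \Big(\frac{4\alpha^2\delta^2}{K+28\alpha q^2}\Big)^2\Big\}.
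\end{equation}
The three lemmas assume the hypotheses of Theorem~\ref{thm:main} and a fixed starting point $w_0$. Because \eqref{eq:noise} survives conditioning on the past, each can be applied from any iterate onward.

The first lemma is a budget for the gradients.

\begin{lemma}[Gradient]\label{lem:gradient}
For every $n\ge1$, \ $\sum_{t<n}\E\|g_t\|^2\le 4B/\eta+n\eta\beta q^2$.
\end{lemma}

The second says that a local minimum is hard to leave.

\begin{lemma}[Local minimum]\label{lem:minimum}
Let $w^\star$ be a local minimum with $f$ $\alpha$-strongly convex on the closed ball of radius $r$ around it. For every $n\ge1$,
\[
\Pp\Big(\max_{t\le n}\|w_t-w^\star\|>r\Big)\le 3n\exp\Big(-\frac{\alpha\,(r^2-\|w_0-w^\star\|^2)}{2\eta q^2}\Big).
\]
\end{lemma}

The third charges negative curvature to the gradient budget.

\begin{lemma}[Saddle point]\label{lem:saddle}
If $\lambda_{\min}(\Hess f(w_0))\le-\gamma$, then $\frac1T\sum_{t<T}\E\|g_t\|^2\ge K\eta$.
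\end{lemma}

To see why, put $\tau=\eta T$. If the gradients were smaller, the iterate would move only about $\tau\sqrt{K\eta}$. Along the negative eigenvector, however, the noise alone contributes order $\sqrt{\tau\eta}$, and the curvature amplifies this to order at least $\tau^{3/2}\sqrt\eta$. The two estimates conflict once $\tau$ is a large enough constant.

The obstacle is the Taylor remainder, of which we control only the first absolute moment. That is too little to track the square of the displacement. It is enough to track the correlation of the displacement with a \emph{bounded} random variable, and a Riesz product supplies a bounded variable that is correlated with the noise at every step.

The theorem then follows by counting. Every iterate with a large gradient or with negative curvature spends $K\eta$ of the budget. By Lemma~\ref{lem:gradient}, in expectation at most half of the first $\lceil\eta^{-2}\rceil$ iterates can do so. The others are $\tlO(\sqrt\eta)$-close to a local minimum, where Lemma~\ref{lem:minimum} takes over.

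\section{Conclusion}

The first-order analysis of SGD already limits the time spent at saddle points, once one knows that negative curvature creates gradient. A single scalar recursion establishes this, and Theorem~\ref{thm:main} follows. It would be interesting to know whether a similar test martingale can recover the sharper dimension dependence of~\cite{Jin19}.

\appendix
\section{Detailed Analysis for Section~\ref{sec:sgd}}\label{app}

The noise is bounded and $\nabla f$ is Lipschitz, so each $w_t$ is a bounded random vector and all expectations below are finite.

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
By \eqref{eq:smooth}, \eqref{eq:noise} and $\eta\beta\le1$,
\[
\E_tf(w_{t+1})\le f(w_t)-\eta\|g_t\|^2+\tfrac{\beta\eta^2}{2}(\|g_t\|^2+q^2)
\le f(w_t)-\tfrac\eta2\|g_t\|^2+\tfrac{\beta\eta^2q^2}{2}.
\]
Take expectations, sum over $t<n$, and use $|f|\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimum}]
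Let $\mu=\alpha/(2\eta q^2)$ and $X_t=\mu\|w_t-w^\star\|^2$. Let $S$ be the first time that $\|w_t-w^\star\|>r$. For $t<S$ we have $g_t=A(w_t-w^\star)$, where $A$ is the average Hessian on the segment from $w^\star$ to $w_t$, so $\alpha I\preceq A\preceq\beta I$. Hence $z=w_t-w^\star-\eta g_t$ satisfies $\mu\|z\|^2\le(1-\eta\alpha)^2X_t$, and
\[
X_{t+1}=\mu\|z-\eta\xi_t\|^2\le\mu\|z\|^2-2\mu\eta\ip{z}{\xi_t}+\eta\alpha/2 .
\]
Apply Hoeffding's lemma to the middle term with $b=2\mu\eta q\|z\|$, so that $b^2/2=\eta\alpha\mu\|z\|^2$. Since $(1+\eta\alpha)(1-\eta\alpha)^2\le1-\eta\alpha$, convexity of the exponential gives
\[
\E_te^{X_{t+1}}\le e^{(1-\eta\alpha)X_t+\eta\alpha/2}\le(1-\eta\alpha)e^{X_t}+\eta\alpha\sqrt e\le e^{X_t}+2
\qquad(t<S).
\]
Therefore $\Pp(S\le n)\,e^{\mu r^2}\le\E e^{X_{\min(S,n)}}\le e^{X_0}+2n\le3ne^{X_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
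Let $v$ be a unit vector with $\Hess f(w_0)v=-\lambda v$, where $\gamma\le\lambda\le\beta$. Put
\[
\tau=\eta T\in[\tau_0,\tau_0+1],\qquad R=2\tau\sqrt{K\eta},\qquad a=\frac{\sigma^2}{q\sqrt T}.
\]
The fifth term of \eqref{eq:etamax} gives $\rho R^2\le a/2$. Also $\tau K\ge q^2$, because $K\ge\beta q^2\ge\gamma\sigma^2$. Suppose, for a contradiction, that $\sum_{t<T}\E\|g_t\|^2<TK\eta$.

\smallskip
\emph{Step 1: the iterate stays close.} We have $w_0-w_t=\eta\sum_{s<t}g_s+\eta\sum_{s<t}\xi_s$, and the $\xi_s$ are orthogonal in $L^2$. The triangle and Cauchy--Schwarz inequalities give, for all $t\le T$,
\begin{equation}\label{eq:close}
\big(\E\|w_t-w_0\|^2\big)^{1/2}\le\eta T\sqrt{K\eta}+\eta q\sqrt T=\tau\sqrt{K\eta}+q\sqrt{\tau\eta}\le R .
\end{equation}

\emph{Step 2: a bounded martingale.} Define
\[
u_t=\frac{a\,\ip{v}{\xi_t}}{\E_t[\ip{v}{\xi_t}^2]},\qquad Z_t=\prod_{s<t}(1+iu_s).
\]
By \eqref{eq:noise}, $\E_tu_t=0$, $\E_t[u_t\ip{v}{\xi_t}]=a$ and $|u_t|\le aq/\sigma^2=T^{-1/2}$. So for $t\le T$,
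\[
\E Z_t=1,\qquad |Z_t|\le(1+1/T)^{T/2}\le\sqrt e<2 .
\]

\emph{Step 3: the correlation grows.} Let $y_t=\ip{v}{w_0-w_t}$ and $m_t=\im\E[y_tZ_t]$. Define the remainder $\theta_t$, a function of $w_t$, by
\[
\ip{v}{g_t}=\ip{v}{g_0}+\lambda y_t+\theta_t .
\]
By \eqref{eq:taylor} and \eqref{eq:close}, $\E|\theta_tZ_t|\le\rho R^2\le a/2$ for $t\le T$. Since $y_{t+1}=y_t+\eta\ip{v}{g_t}+\eta\ip{v}{\xi_t}$ and $Z_{t+1}=Z_t(1+iu_t)$,
\[
\E_t[y_{t+1}Z_{t+1}]=Z_t\Big((1+\eta\lambda)y_t+\eta\ip{v}{g_0}+\eta\theta_t+i\eta a\Big).
\]
Take expectations and then imaginary parts. The real constant $\eta\ip{v}{g_0}$ drops out because $\E Z_t=1$, which leaves
\[
m_{t+1}=(1+\eta\lambda)m_t+\eta\im\E[\theta_tZ_t]+\eta a\ \ge\ (1+\eta\lambda)m_t+\frac{\eta a}{2}\qquad(t<T).
\]
We have $m_0=0$, and $(1+\eta\lambda)^t\ge1+t\eta\gamma\ge(t+1)\eta\gamma$ because $\eta\gamma\le1$. Hence
\[
m_T\ge\frac{\eta a}{2}\sum_{t<T}(1+\eta\lambda)^t\ge\frac{a\gamma\tau^2}{4}
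=\frac{\gamma\sigma^2\sqrt\tau}{4q}\,\tau\sqrt\eta\ \ge\ 4\tau\sqrt{K\eta}=2R,
\]
where the last inequality is $\tau\ge\tau_0$. But $m_T\le\sqrt e\,\E|y_T|\le\sqrt e\,R<2R$ by \eqref{eq:close}, a contradiction.
\end{proof}

It remains to put the three lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lceil\eta^{-2}\rceil$ and $k=\lceil\log_2(2/\zeta)\rceil$, so that $M=kN$. Define
\[
G=\{w:\ \|\nabla f(w)\|^2<K\eta\ \text{ and }\ \lambda_{\min}(\Hess f(w))>-\gamma\}.
\]
Since $K\eta\le\epsilon^2$, each $w\in G$ meets condition 3 of Definition~\ref{def:strict} for some $w^\star$. By strong convexity,
\begin{equation}\label{eq:near}
\|w-w^\star\|^2\le\|\nabla f(w)\|^2/\alpha^2\le K\eta/\alpha^2 .
\end{equation}

\emph{Reaching $G$.} By the definition of $G$ and Lemma~\ref{lem:saddle} applied from $w_t$,
\[
K\eta\,\mathbf 1\{w_t\notin G\}\le\|g_t\|^2+\frac1T\sum_{s<T}\E_t\|g_{t+s}\|^2 .
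\]
Take expectations and sum over $t<N$. Each index lies in at most $T$ windows, and $T\le(\tau_0+1)/\eta\le N$. So Lemma~\ref{lem:gradient} and $N\eta^2\ge1$ give
\[
K\eta\sum_{t<N}\Pp(w_t\notin G)\le2\sum_{t<2N}\E\|g_t\|^2\le\frac{8B}{\eta}+4N\eta\beta q^2\le\frac{NK\eta}{2}.
\]
Thus $\Pp(w_t\in G)\ge1/2$ for some $t<N$, whatever the starting point. Applying this to $k$ consecutive blocks of $N$ steps, the iterates visit $G$ before time $M$ with probability at least $1-2^{-k}\ge1-\zeta/2$.

\smallskip
\emph{Staying close.} Let
\begin{equation}\label{eq:r}
r^2=\frac{K\eta}{\alpha^2}+\frac{14q^2}{\alpha}\,\eta\log\frac1{\eta\zeta}.
\end{equation}
Since $\eta\log\frac1{\eta\zeta}\le\sqrt\eta+\eta\log\frac1\zeta\le2\sqrt{\eta_{\max}}$, the last term of \eqref{eq:etamax} gives $r\le2\delta$. Apply Lemma~\ref{lem:minimum} with $n=M$, from the first visit to $G$ and with the minimum $w^\star$ of \eqref{eq:near}. As $M\le4/(\eta^2\zeta)$ and $\eta\le1/2$, the probability of leaving the ball of radius $r$ around $w^\star$ during the next $M$ steps is at most
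\[
3M(\eta\zeta)^7\le12\eta^5\zeta\le\zeta/2 .
\]
Altogether, $\|w_M-w^\star\|\le r=\tlO(\sqrt{\eta\log(1/\eta\zeta)})$ with probability at least $1-\zeta$.
\end{proof}

\end{document}
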